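\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}_{\mathcal{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\MI}{\operatorname{MI}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title[A data-rate theorem for the maximum principle]{A data-rate theorem for the infinite horizon maximum principle with partial information}
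\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 93E20, 49K45; Secondary 60H10, 60J76, 93E11, 94A17}
\keywords{Optimal control; Jump diffusions; Maximum principle; Infinite horizon; Transversality; Partial information; Mutual information}

\begin{abstract}
We prove necessary maximum principles, with transversality conditions, for infinite horizon control of jump diffusions under partial information. The coefficients have bounded derivatives, the control set is compact and the Brownian noise is nondegenerate. No dissipativity is assumed: the discount rate only has to exceed the speed at which the observations reveal the noise. For bounded payoffs discounted at rate $\rho$, convex control sets, and coefficients that may depend on the observations, the principle holds in normal form for all Gaussian observations of information rate at most $R$ if and only if $\rho>R$. For a given controllable and detectable Kalman--Bucy sensor, it holds for all such problems if and only if an explicit rank condition is satisfied. With deterministic coefficients and delayed information it holds for every $\rho>0$.
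\end{abstract}

\maketitle

\section{Introduction}

Consider the problem of maximizing
\[
J(u)=E\Big[\int_0^\infty f(t,X(t),u(t))\,dt\Big],
\]
where the state $X$ is driven by a Brownian motion $B$ and a Poisson random measure $N$, and the control $u$ must be predictable for a given subfiltration $\cE_t$. Haadem, {\O}ksendal and Proske \cite{HOP} extended the partial information maximum principles of \cite{BO} to this setting. Their necessary principle \cite[Theorem 6.1]{HOP} \emph{assumes} that the adjoint equation has a solution with the right behaviour at infinity. We ask when optimality forces such a solution to exist.

\medskip
Already without noise, the adjoint function need not vanish at infinity, and the multiplier of the payoff may have to be zero \cite{Ha}. The usual remedy is to let the discount rate dominate the growth of the linearized dynamics; see e.g.\ \cite{AV}. The stochastic literature has followed this route. Orrieri and Veverka \cite{OV} require a discount rate above a bound given by the monotonicity constants of the coefficients. The ergodic principle of \cite{OTV} is for dissipative systems. Zheng and Shi \cite{ZS} treat partially observed systems with jumps for sufficiently large discount rates. Related results are in \cite{AO,MV}. For nondegenerate Markov problems with full information one can instead differentiate a smooth solution of the HJB equation. This is not possible for a general subfiltration.

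\medskip
We show that for nondegenerate noise the relevant bound on the discount rate comes from the information, whatever the instability of the system. Suppose for the moment that the coefficients have bounded derivatives, the control set is compact and convex, the Brownian noise is nondegenerate, and $|f|+|\nabla_xf|\le Ce^{-\rho t}$. Let the controller use any part of an observation filtration $\cG_t$, on which the coefficients may also depend. Call $\cG$ \emph{$\rho$-regular} if in every such problem every optimal control satisfies the maximum principle in the normal form of \cite{HOP}. Our main results are the following.
\begin{enumerate}
\item \emph{Data-rate theorem.} All Gaussian observations whose mutual information with $B$ on $[0,t]$ is at most $Rt+O(1)$ are $\rho$-regular if and only if $\rho>R$ (Theorem \ref{thm:rate}).
\item \emph{Exact criterion.} A controllable and detectable Kalman--Bucy sensor is $\rho$-regular if and only if each of its modes with growth rate at least $\rho$ is excited by the internal noise of the sensor (Theorem \ref{thm:KB}).
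\item \emph{Every discount rate.} If $W$ is an independent Brownian motion and $\eps>0$, the observation of $N$ and $B+\eps W$ is $\rho$-regular for all $\rho>0$. For deterministic coefficients the principle also holds for all $\rho>0$ under full, delayed or sampled information (Examples \ref{ex:noisy} and \ref{ex:delay}).
\item \emph{No discount rate.} If $B$ is observed exactly and a nontrivial $N$ is hidden, then for each $\rho>0$ the principle fails for some problem with deterministic coefficients (Corollary \ref{cor:B}).
\end{enumerate}
In the positive cases the adjoint process decays exponentially. In the negative cases no solution of the adjoint equation satisfies the optimality condition, even if nothing is required of it at infinity. The positive statements follow from Theorems \ref{thm:main} and \ref{thm:delay}, which apply to arbitrary filtrations satisfying an integral test of Fisher information type. These theorems also give the conditional maximum condition asked about in \cite[Section 6]{HOP}, without convexity, when the noise coefficients are not controlled. As in \cite{HOP}, the information is exogenous throughout.

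\medskip
The proofs use several known ideas. Trading a change of the initial state for a drift in the noise goes back to \cite{Bi,EL}. We use it in the form of coupling by change of measure \cite{ATW,Wa}. Ni \cite{Ni} applies a related device to adjoint computations for uncontrolled unstable diffusions. The difficulty here is that the drift also changes the joint law of the noise and the controller's information. Limits of finite horizon adjoints are studied in deterministic control in \cite{Kh}. The passage from a Lipschitz value function to a normal maximum principle is also familiar there \cite{Cl,CF}. The name of (1) is taken from the data-rate theorems for stabilization \cite{NE,TM}, which require a \emph{lower} bound on the information rate.

\medskip
Section 2 describes the problem. The adjoint process is constructed in Section 3, and the maximum principles are proved in Section 4. Section 5 contains examples. The sharp thresholds are established in Section 6.

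\section{Preliminaries}

Let $(\Omega,\cF,\{\cF_t\},P)$ satisfy the usual conditions. It carries a $d$-dimensional $\cF_t$-Brownian motion $B$ and an $\cF_t$-Poisson random measure $N$ with $\sigma$-finite intensity $\nu(dz)dt$ and compensated measure $\tilde N$. Let $\cE_t$ and $\cG_t$ be subfiltrations. All filtrations contain the null sets, $\cF^Y_t$ is the one generated by a process $Y$, and $\|\cdot\|$ is the norm of $L^2(P)$.

The set $\cA$ of admissible controls consists of all $\cE_t$-predictable processes with values in a compact set $U\subset\R^k$. The state equation in $\R^n$ is
\begin{equation}\label{eq:X}
dX(t)=b(t,X(t),u(t))dt+\sigma(t,X(t),u(t))dB(t)+\int\theta(t,X(t-),u(t),z)\tilde N(dz,dt).
\end{equation}
We write $X^{\tau,\xi,u}$ for the solution starting from $\xi\in L^2(\cF_\tau)$ at time $\tau$. The functional $J(u)$ is evaluated along $X^u=X^{0,x_0,u}$, with $x_0\in\R^n$ fixed. We regard $\theta$ as a map into $L^2(\nu;\R^n)$ and assume the following.
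\begin{enumerate}
\item[\textbf{A1}] The functions $b,\sigma,\theta,f$ are $\cG_t$-predictable in $(t,\omega)$ and $C^1$ in $(x,u)$. For $u\in U$, their first derivatives and their values at $x=0$ are bounded by a constant $K$.
\item[\textbf{A2}] We have $\sigma\sigma^T(t,x,u)\ge a(t)\,\mathrm{Id}$ for $u\in U$, where $a\ge0$ is deterministic and $\int_\tau^{\tau+1}a(t)dt\ge a_0>0$ for all $\tau$.
\item[\textbf{A3}] There is a deterministic integrable function $w>0$ such that $|\nabla_xf(t,\cdot,\cdot)|\le w(t)$ on $\R^n\times U$ and
\[
\|f(t,X^{\tau,\xi,u}(t),u(t))\|\le w(t)
\]
whenever $\tau\le t$, $u,v\in\cA$ and $\|\xi-X^v(\tau)\|\le1$.
\end{enumerate}
Condition A3 holds if $|f|+|\nabla_xf|\le w$. It also holds, with $w(t)=C'(1+t)e^{-\rho t}$, if $b,\sigma,\theta$ are bounded and $|f(t,0,u)|+|\nabla_xf|\le Ce^{-\rho t}$. No relation between $K$ and the decay of $w$ is imposed.

The Hamiltonian is
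\[
H(t,x,u,p,q,r)=f+b\cdot p+\operatorname{tr}(\sigma^Tq)+\int\theta(t,x,u,z)\cdot r(z)\,\nu(dz).
\]
An \emph{adjoint process} for $u\in\cA$ is a solution of
\begin{equation}\label{eq:adj}
\begin{split}
dp(t)={}&-\nabla_xH(t,X^u(t),u(t),p(t),q(t),r(t,\cdot))dt\\
&+q(t)dB(t)+\int r(t,z)\tilde N(dz,dt)+dM(t)
\end{split}
\end{equation}
such that, for every finite $T$,
\[
E\Big[\sup_{t\le T}|p(t)|^2+\int_0^T\big(|q(t)|^2+|r(t,\cdot)|^2_{L^2(\nu)}\big)dt+|M(T)|^2\Big]<\infty .
\]
Here $M$ is a martingale with $M(0)=0$, strongly orthogonal to $B$ and $\tilde N$. It vanishes if $B$ and $N$ generate $\cF_t$. On $[0,T]$ there is exactly one solution for each terminal value $p(T)\in L^2(\cF_T)$, and it is a continuous affine function of $p(T)$. This follows from the usual contraction argument and the Kunita--Watanabe decomposition \cite{EH,TL}.

We work in one of two cases. In each, we say that $\hat u$, with state $\hat X$, \emph{satisfies the maximum principle} with an adjoint process if the displayed inequality holds for every $v\in U$, $dt\otimes P$-a.e. The arguments $p(t),q(t),r(t,\cdot)$ of $H$ are omitted.
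\begin{enumerate}
\item[(C)] $U$ is convex. The inequality is
\begin{equation}\label{eq:C}
E[\nabla_uH(t,\hat X(t),\hat u(t))\mid\cE_t]\cdot(v-\hat u(t))\le0 .
\end{equation}
\item[(D)] $\sigma$ and $\theta$ do not depend on $u$. The inequality is
\begin{equation}\label{eq:D}
E[H(t,\hat X(t),v)\mid\cE_t]\le E[H(t,\hat X(t),\hat u(t))\mid\cE_t].
\end{equation}
\end{enumerate}

We next collect the finite horizon calculus. Fix $u\in\cA$ and put $X=X^u$. A \emph{variation} is a quadruple $\delta=(\delta b,\delta\sigma,\delta\theta,\delta f)$ of the following form, where $\psi$ stands for each of $b,\sigma,\theta,f$:
\begin{align*}
\delta\psi&=\psi_u(t,X,u)(v-u)&&\text{in case (C)},\\
\delta\psi&=\textstyle\sum_i\gamma_i\,[\psi(t,X,v_i)-\psi(t,X,u)]&&\text{in case (D)}.
\end{align*}
Here $v,v_i\in\cA$, and the sum is a finite convex combination. The set $\cV$ of variations is convex and contains $0$. Put
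\[
\delta H=\delta f+\delta b\cdot p+\operatorname{tr}(\delta\sigma^Tq)+\int\delta\theta\cdot r\,d\nu .
\]
Let $0\le\tau_1<\dots<\tau_m<T$ and $\eta_j\in L^2(\cF_{\tau_j})$. Let $\dot X$ start from $0$, jump by $\eta_j$ at time $\tau_j$, and otherwise solve
\[
d\dot X=(b_x\dot X+\delta b)dt+(\sigma_x\dot X+\delta\sigma)dB+\int(\theta_x\dot X+\delta\theta)\tilde N(dz,dt).
\]
Derivatives are evaluated along $(X,u)$, with left limits in the jump term. Put $\Delta=E\int_0^T(\nabla_xf\cdot\dot X+\delta f)dt$. Both $\dot X$ and $\Delta$ are linear in $(\delta,\eta)$.

\begin{lemma}[First variation]\label{lem:var}
\begin{enumerate}
\item[(i)] Every solution of \eqref{eq:adj} on $[0,T]$ satisfies
\begin{equation}\label{eq:dual}
\Delta+E[p(T)\cdot\dot X(T)]=E\int_0^T\delta H\,dt+\sum_jE[p(\tau_j)\cdot\eta_j].
\end{equation}
\item[(ii)] There are $u^\eps\in\cA$, equal to $u$ after $T$, with the following property. If $X^\eps$ is the state controlled by $u^\eps$ and displaced by $\eps\eta_j$ at each $\tau_j$, then as $\eps\downarrow0$
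\begin{gather*}
\sup_{t\le T}\|X^\eps(t)-X(t)-\eps\dot X(t)\|=o(\eps),\\
E\int_0^T[f(t,X^\eps,u^\eps)-f(t,X,u)]dt=\eps\Delta+o(\eps).
\end{gather*}
\item[(iii)] If an adjoint process satisfies $E\int_0^T\delta H\,dt\le0$ for all $\delta\in\cV$ and all integers $T$, then $u$ satisfies the maximum principle with it.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), apply It\^o's formula to $p\cdot\dot X$ between consecutive times $\tau_j$ and add.

For (ii) in case (C), take $u^\eps=u+\eps(v-u)$ on $[0,T]$. The claim is then the usual $L^2$-differentiability of a stochastic equation with respect to a parameter. In case (D) the same fact gives both expansions for the equation and payoff in which $\psi=b,f$ is replaced by $(1-\eps)\psi(t,x,u)+\eps\sum_i\gamma_i\psi(t,x,v_i)$. Now fix $\eps$ and divide $[0,T]$ into $l$ equal intervals. Use $v_i$ on a fraction $\eps\gamma_i$ of each interval and $u$ on the rest. This control is admissible. As $l\to\infty$, the indicator of the set on which $v_i$ is used tends weakly to $\eps\gamma_i$. By dominated convergence and Gronwall's lemma, the state and the payoff tend to those of the averaged problem. Choose $l$ so that the errors are at most $\eps^2$.

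For (iii), use the control equal to a constant $v\in U$ on an arbitrary $\cE_t$-predictable set and to $u$ elsewhere.
\end{proof}

Finally we introduce the quantity which replaces the Lipschitz constants in the condition on the discount. For $\tau\le t$ put
\[
\cK_{\tau,t}=\cF_\tau\vee\cG_t\vee\cF^N_t .
\]
Let $h$ be an $\R^d$-valued $\cF_t$-predictable process vanishing outside $(\tau,\tau+1]$, and let $B^h=B+\int_0^\cdot h(s)ds$. Denote by $Q^h$ the image of $P$ under
\[
\iota^h:\omega\longmapsto\big(B^h(\omega)|_{[0,t]},\,\omega\big)\in C([0,t];\R^d)\times(\Omega,\cK_{\tau,t}).
\]
Thus the Brownian path is shifted while the observations are left as they were. Relative entropy is denoted by $\Ent$.

\begin{definition}[Sensitivity of the information]
$I(\tau,t)$ is the smallest number in $[1,\infty]$ such that
\begin{equation}\label{eq:I}
\Ent(Q^h\,|\,Q^0)\le\tfrac12\,I(\tau,t)\,E\int_\tau^{\tau+1}|h(s)|^2ds
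\end{equation}
for all bounded step processes $h$ as above, with deterministic jump times. We set
\[
L(\tau)=\int_\tau^\infty w(t)\sqrt{I(\tau,t)}\,dt .
\]
\end{definition}

One may think of $I(\tau,t)$ as a bound for the Fisher information about a drift added on $(\tau,\tau+1]$. It increases with $t$ and with $\cG$. Inequality \eqref{eq:I} extends to all square integrable predictable $h$ vanishing outside $(\tau,\tau+1]$. Indeed, $\Ent(Q^h|Q^0)$ is the supremum of $\int\phi\,dQ^h-\log\int e^\phi dQ^0$ over the bounded measurable $\phi$ which are continuous in the path variable. It is therefore lower semicontinuous in $h\in L^2(dt\otimes P)$.

We consider two patterns of information.
\begin{enumerate}
\item[\textbf{P1}] $\cE_t\subset\cG_t$, and $\cE_t$ is otherwise arbitrary.
\item[\textbf{P2}] $\cE_t=\cG_t\vee\cF^{B,N}_{\lambda(t)}$, where $\lambda$ is deterministic and nondecreasing with $0\le\lambda(t)\le t$, and $\cF_t$ is the usual augmentation of $\cG_t\vee\cF^{B,N}_t$.
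\end{enumerate}
In P2 the controller has the current observations, and also learns the noise exactly after a delay.

\section{Existence and uniqueness of the adjoint process}

In this section we solve \eqref{eq:adj} on $[0,\infty)$ without a monotonicity condition such as the one in \cite[Theorem 3.1]{HOP}. A \emph{step control} is an admissible control that is constant in time on each interval $(t_i,t_{i+1}]$ of a finite deterministic partition of $(0,\infty)$.

\begin{lemma}[Coupling]\label{lem:coupling}
Assume A1--A3. Let $\xi,\xi'\in L^2(\cF_\tau)$ both lie within distance $1$ of $X^v(\tau)$ for some $v\in\cA$. Suppose that P1 holds and $u\in\cA$, or that P2 holds and $u$ is a step control. Then there is $u'\in\cA$, with $u'=u$ under P1, such that for all $t\ge\tau$
\begin{equation}\label{eq:key}
\big|Ef(t,X^{\tau,\xi,u'}(t),u'(t))-Ef(t,X^{\tau,\xi',u}(t),u(t))\big|
\le C_0\,w(t)\sqrt{I(\tau,t)}\,\|\xi-\xi'\| .
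\end{equation}
The constant $C_0$ depends only on $K$, $a_0$ and the dimensions.
\end{lemma}

\begin{proof}
\emph{Step 1: the drift.} Suppose for the moment that $u'$ is given, and put $X=X^{\tau,\xi,u'}$. Let $a_\tau=\int_\tau^{\tau+1}a$. Define $\varphi(s)=a_\tau^{-1}\int_s^{\tau+1}a$ on $[\tau,\tau+1]$, and $\varphi=0$ afterwards. For $\psi=b,\sigma,\theta$ set
\[
\psi^\varphi(s,y)=\frac{\psi(s,X(s-),u'(s))-\psi(s,X(s-)-\varphi(s)y,u'(s))}{\varphi(s)},
\]
with $\psi^\varphi=0$ where $\varphi=0$. These functions are $K$-Lipschitz in $y$ and vanish at $y=0$. Hence the equation
\[
dZ=b^\varphi(s,Z)ds+\sigma^\varphi(s,Z)dB+\int\theta^\varphi(s,Z(s-),z)\tilde N(dz,ds),\qquad Z(\tau)=\xi-\xi',
\]
has a unique solution, and $\|Z(s)\|\le C\|\xi-\xi'\|$ for all $s\ge\tau$. Put $\tilde X=X-\varphi Z$ and
\[
h(s)=\frac{a(s)}{a_\tau}\,\big[\sigma^T(\sigma\sigma^T)^{-1}\big](s,\tilde X(s-),u'(s))\,Z(s-)
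\]
for those $s\in(\tau,\tau+1]$ with $a(s)>0$. Put $h=0$ otherwise. By the product rule, $\tilde X$ starts from $\xi'$ and solves \eqref{eq:X} with control $u'$ and with $B^h$ in place of $B$. By A2 we have $|h(s)|^2\le a(s)a_\tau^{-2}|Z(s-)|^2$. Therefore
\begin{equation}\label{eq:h}
E\int|h|^2ds\le C\|\xi-\xi'\|^2,\qquad \|X(t)-\tilde X(t)\|\le C\|\xi-\xi'\| .
\end{equation}

\emph{Step 2: the control.} Under P1 take $u'=u$. Under P2 the value of $u$ on $(t_i,t_{i+1}]$ can be written as $\phi_i(B|_{[0,\lambda(t_i)]},\omega)$. Here $\phi_i$ is $U$-valued and jointly measurable when $\Omega$ carries $\cG_{t_i}\vee\cF^N_{\lambda(t_i)}$. On the same interval define
\[
u'=\phi_i(B^h|_{[0,\lambda(t_i)]},\omega).
\]
This is a recursive definition in $i$, because Step 1 determines $h$ up to time $t_i$ from $u'$ up to time $t_i$. The process $B^h$ is continuous and adapted, so $B^h(s)$ is measurable for $\cG_s\vee\cF^{B,N}_s$. Hence $u'\in\cA$. Under either pattern, $u'$ is the same functional of $(B^h,\omega)$ as $u$ is of $(B,\omega)$.

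\emph{Step 3: identification of the laws.} Fix $t$. We may assume $I(\tau,t)<\infty$, so that $Q^h\ll Q^0$. Give the product space, with points $(\beta,\omega)$, the filtration $\sigma(\beta|_{[0,s]})\otimes\cK_{\tau,s}$, $\tau\le s\le t$. Its inverse images under $\iota^0$ and $\iota^h$ are contained in $\cF_s$. Hence $N$ is a Poisson random measure for this filtration under both $Q^0$ and $Q^h$, and $\beta$ is a Brownian motion for it under $Q^0$. The coefficients and the control functional are predictable on the product space, and $\xi'$ is measurable at time $\tau$.

Solve \eqref{eq:X} on this space under $Q^0$, from $\xi'$, with noise $(\beta,N)$. Call the solution $\Xi$. An absolutely continuous change of measure preserves semimartingale integrals, and here it also preserves the compensator of $N$. So $\Xi$ solves the same equation under $Q^h$. Pathwise uniqueness holds for \eqref{eq:X} driven by $B^h$, by stopping when $\int|h|^2ds$ becomes large. It follows that
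\[
\Xi\circ\iota^0=X^{\tau,\xi',u},\qquad \Xi\circ\iota^h=\tilde X .
\]
Thus there is one measurable function $F$ on the product space with
\[
F\circ\iota^0=f(t,X^{\tau,\xi',u}(t),u(t)),\qquad F\circ\iota^h=f(t,\tilde X(t),u'(t)).
\]

\emph{Step 4: the estimate.} Let $\varrho=dQ^h/dQ^0$. Write $\varrho-1=(\sqrt\varrho-1)(\sqrt\varrho+1)$, and recall that $\int(\sqrt\varrho-1)^2dQ^0\le\Ent(Q^h|Q^0)$. The Cauchy--Schwarz inequality gives
\[
|E[F\circ\iota^h]-E[F\circ\iota^0]|\le\Ent(Q^h|Q^0)^{1/2}\big(\|F\circ\iota^h\|+\|F\circ\iota^0\|\big).
\]
By A3 and \eqref{eq:h},
\[
\|F\circ\iota^h-f(t,X(t),u'(t))\|\le Cw(t)\|\xi-\xi'\| .
\]
Since $\|\xi-\xi'\|\le2$, A3 also gives $\|F\circ\iota^h\|+\|F\circ\iota^0\|\le Cw(t)$. Now \eqref{eq:key} follows from \eqref{eq:I}, \eqref{eq:h} and $I\ge1$.
\end{proof}

Given $u\in\cA$, write $\dot X^{\tau,\eta}$ for the solution of the linearized equation with $\delta=0$ which starts from $\eta\in L^2(\cF_\tau)$ at time $\tau$.

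\begin{theorem}[Existence and uniqueness]\label{thm:adjoint}
Assume A1--A3 and P1, and that $L(\tau)<\infty$ for all $\tau\ge0$. Then each $u\in\cA$ has exactly one adjoint process satisfying the transversality condition
\begin{equation}\label{eq:tv}
\lim_{T\to\infty}E[p(T)\cdot\dot X^{\tau,\eta}(T)]=0\qquad\text{for all }\tau\ge0,\ \eta\in L^2(\cF_\tau).
\end{equation}
If $p_T$ is the solution of \eqref{eq:adj} on $[0,T]$ with $p_T(T)=0$, then for $\tau\le T$
\begin{equation}\label{eq:bounds}
\|p(\tau)\|\le C_0L(\tau),\qquad
\|p(\tau)-p_T(\tau)\|\le C_0\int_T^\infty w(t)\sqrt{I(\tau,t)}\,dt .
\end{equation}
Moreover,
\begin{equation}\label{eq:cauchy}
E[p(\tau)\cdot\eta]=\int_\tau^\infty E\big[\nabla_xf(t,X^u(t),u(t))\cdot\dot X^{\tau,\eta}(t)\big]dt .
\end{equation}
\end{theorem}

\begin{remark}
The linearized state may grow exponentially faster than $p$ and $\nabla_xf$ decay. In that case \eqref{eq:tv} and \eqref{eq:cauchy} hold through cancellation inside the expectations.
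\end{remark}

\begin{proof}
Apply Lemma \ref{lem:coupling} with $\xi'=X^u(\tau)$ and $\xi=\xi'+\eps\eta$. Divide by $\eps$ and let $\eps\downarrow0$, with $t$ fixed. This gives
\begin{equation}\label{eq:grad}
\big|E[\nabla_xf\cdot\dot X^{\tau,\eta}(t)]\big|\le C_0\,w(t)\sqrt{I(\tau,t)}\,\|\eta\| .
\end{equation}
By \eqref{eq:dual}, every solution of \eqref{eq:adj} on $[0,T]$ satisfies
\begin{equation}\label{eq:dual2}
E[p(\tau)\cdot\eta]=E[p(T)\cdot\dot X^{\tau,\eta}(T)]+\int_\tau^TE[\nabla_xf\cdot\dot X^{\tau,\eta}(t)]dt .
\end{equation}
Use this for $p_T$ and $p_{T'}$, where $T<T'$, and take the supremum over $\|\eta\|\le1$. We obtain
\[
\|p_T(\tau)\|\le C_0L(\tau),\qquad
\|p_{T'}(\tau)-p_T(\tau)\|\le C_0\int_T^{T'}w(t)\sqrt{I(\tau,t)}\,dt .
\]
So $p_T(\tau)$ converges in $L^2$ for every $\tau$. By continuous dependence on the terminal value, the full solutions converge on every interval $[0,\tau]$. The limit is an adjoint process satisfying \eqref{eq:bounds} and \eqref{eq:cauchy}. By \eqref{eq:dual2}, conditions \eqref{eq:tv} and \eqref{eq:cauchy} are equivalent for any adjoint process. Finally, \eqref{eq:cauchy} determines $p$, and hence $q$, $r$ and $M$.
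\end{proof}

\section{Necessary maximum principles with partial information}

We now return to the control problem.

\begin{theorem}[Necessary Maximum Principle for General Subfiltrations]\label{thm:main}
Assume A1--A3, P1, and (C) or (D). Suppose that $L(\tau)<\infty$ for all $\tau\ge0$. Then every optimal $\hat u\in\cA$ satisfies the maximum principle with the adjoint process of Theorem \ref{thm:adjoint}.
\end{theorem}

\begin{proof}
Fix $T$. For $\|\xi-\hat X(T)\|\le1$ put
\[
J_T(\xi)=E\int_T^\infty f(t,X^{T,\xi,\hat u}(t),\hat u(t))dt .
\]
By Lemma \ref{lem:coupling}, $J_T$ is Lipschitz. Its derivative at $\hat X(T)$ in the direction $\eta$ is $E[p(T)\cdot\eta]$. This follows from \eqref{eq:cauchy} and dominated convergence, with \eqref{eq:key} providing the majorant.

Let $\delta\in\cV$, and take $u^\eps$ from Lemma \ref{lem:var}, with $u=\hat u$ and no displacements. Then
\begin{align*}
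0\ge J(u^\eps)-J(\hat u)&=\eps\Delta+J_T(X^\eps(T))-J_T(\hat X(T))+o(\eps)\\
&=\eps\big(\Delta+E[p(T)\cdot\dot X(T)]\big)+o(\eps)
=\eps E\int_0^T\delta H\,dt+o(\eps).
\end{align*}
Lemma \ref{lem:var}(iii) completes the proof.
\end{proof}

Under P2 the control has to be changed along with the noise. We then obtain the adjoint process from the value function.

\begin{theorem}[Necessary Maximum Principle with Delayed Information]\label{thm:delay}
Assume A1--A3, P2, and (C) or (D). Suppose that $L(\tau)<\infty$ for all $\tau\ge0$. Then every optimal $\hat u\in\cA$ satisfies the maximum principle with an adjoint process such that
\[
\|p(\tau)\|\le C_0L(\tau)\qquad\text{for all }\tau\ge0 .
\]
\end{theorem}

\begin{remark}
The function $L$ is computed from $\cG$ alone, so the bound does not depend on the delay. We do not claim \eqref{eq:tv} or uniqueness in this case.
\end{remark}

\begin{proof}
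For $\|\xi-\hat X(\tau)\|\le1$ let
\[
V(\tau,\xi)=\sup_{u\in\cA}E\int_\tau^\infty f(t,X^{\tau,\xi,u}(t),u(t))dt .
\]
Step controls are dense in $\cA$ for convergence in $dt\otimes P$-measure on bounded intervals. The payoff is continuous for this convergence, by A1 and the tail bound in A3. So the supremum may be taken over step controls. By Lemma \ref{lem:coupling}, $V(\tau,\cdot)$ is then Lipschitz with constant $C_0L(\tau)$.

Fix $T$ and $\tau_1<\dots<\tau_m<T$. Given $(\delta,\eta)$, take $u^\eps$ and $X^\eps$ from Lemma \ref{lem:var}, with $u=\hat u$. For small $\eps$, the states before and after each displacement lie in the domains of $V$. Controls can be concatenated at deterministic times. Thus the value at the beginning of an interval without displacements is at least the payoff of $u^\eps$ on that interval plus the value at its end. Use this between the times $\tau_j$, and use the Lipschitz bound at each $\tau_j$ and at $T$. The result is
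\begin{align*}
J(\hat u)=V(0,x_0)\ge{}&E\int_0^Tf(t,X^\eps,u^\eps)dt-\eps C_0\sum_jL(\tau_j)\|\eta_j\|\\
&+V(T,\hat X(T))-C_0L(T)\|X^\eps(T)-\hat X(T)\| .
\end{align*}
Here $V(T,\hat X(T))\ge E\int_T^\infty f(t,\hat X,\hat u)dt$. Subtract $J(\hat u)$, divide by $\eps$ and let $\eps\downarrow0$. We find that for all $(\delta,\eta)$
\[
\min_{\|\pi\|\le C_0L(T)}\Big\{\Delta-C_0\sum_jL(\tau_j)\|\eta_j\|+E[\pi\cdot\dot X(T)]\Big\}\le0,
\]
where $\pi$ ranges over a weakly compact ball of $L^2(\cF_T)$. The expression in braces is concave in $(\delta,\eta)$ on a convex set. It is affine and weakly continuous in $\pi$. By the minimax theorem \cite{Fan}, a single $\pi$ makes it nonpositive for all $(\delta,\eta)$.

Solve \eqref{eq:adj} with $p(T)=\pi$. By \eqref{eq:dual},
\[
E\int_0^T\delta H\,dt+\sum_j\Big(E[p(\tau_j)\cdot\eta_j]-C_0L(\tau_j)\|\eta_j\|\Big)\le0 .
\]
Varying $\delta$ and each $\eta_j$ separately gives
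\begin{equation}\label{eq:constraints}
E\int_0^T\delta H\,dt\le0\quad(\delta\in\cV),\qquad \|p(\tau)\|\le C_0L(\tau)
\end{equation}
for $\tau=\tau_1,\dots,\tau_m,T$. Each of these constraints defines a closed convex set of terminal values. By weak compactness, the set $\Pi_T$ of terminal values for which \eqref{eq:constraints} holds for all $\tau\le T$ is therefore nonempty and weakly compact.

The map $p(T+1)\mapsto p(T)$ is weakly continuous. It sends $\Pi_{T+1}$ into $\Pi_T$, since $\delta\one_{[0,T]}\in\cV$ whenever $\delta\in\cV$. An inverse limit of nonempty compact Hausdorff spaces is nonempty. An element of the inverse limit of $\Pi_1,\Pi_2,\dots$ defines an adjoint process on $[0,\infty)$ satisfying \eqref{eq:constraints} for all $\tau$ and all integers $T$. Now apply Lemma \ref{lem:var}(iii).
\end{proof}

The terminal inequality that is assumed in \cite[Theorems 4.1 and 6.1]{HOP} can now be derived.

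\begin{corollary}[Pathwise transversality]\label{cor:tv}
In Theorem \ref{thm:main} or \ref{thm:delay}, suppose that $L(\tau)=O(e^{-\gamma\tau})$, and that $\|X^u(t)\|=O(e^{\gamma't})$ for each $u\in\cA$, where $0\le\gamma'<\gamma$. Then for every $u\in\cA$
\[
\lim_{t\to\infty}p(t)\cdot(X^u(t)-\hat X(t))=0\qquad\text{a.s.\ and in }L^1 .
\]
\end{corollary}

\begin{proof}
The standard estimates for backward and forward equations on $[j,j+1]$ give
\begin{gather*}
\Big\|\sup_{[j,j+1]}|p|\Big\|\le C\Big(\|p(j+1)\|+\int_j^{j+1}w\,dt\Big)\le C\big(L(j+1)+L(j)\big),\\
\Big\|\sup_{[j,j+1]}|X^u-\hat X|\Big\|\le Ce^{\gamma'j}.
\end{gather*}
Hence $\sum_jE\sup_{[j,j+1]}|p\cdot(X^u-\hat X)|<\infty$.
\end{proof}

\section{Examples}

The sensitivity can be bounded by hiding the drift $h$ in the noise of the sensor.

\begin{lemma}[Compensating drift]\label{lem:sensor}
Let $(B,W)$ be an $\cF_t$-Brownian motion, let $Y=\Upsilon(B,W)$ for a measurable nonanticipating path functional $\Upsilon$, and let $\cG_t\subset\cF_0\vee\cF^N_t\vee\cF^Y_t$. Fix $\tau\le t$. Suppose that for each step process $h$ in \eqref{eq:I} there is a predictable process $\tilde h$, bounded on $[0,t]$ and zero on $[0,\tau]$, such that
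\[
\Upsilon(B^h,W^{\tilde h})=Y\ \text{ on }[0,t],\qquad \int_\tau^t|\tilde h|^2ds\le c\int_\tau^{\tau+1}|h|^2ds .
\]
Then $I(\tau,t)\le1+c$.
\end{lemma}

\begin{proof}
Let $P'$ be the Girsanov measure on $\cF_t$ under which $(B^h,W^{\tilde h})$ is a Brownian motion. It agrees with $P$ on $\cF_\tau$, and $N$ keeps its compensator. Under $P'$, the $\sigma$-field $\cF_\tau$, the increments of $(B^h,W^{\tilde h})$ after $\tau$, and those of $N$ after $\tau$ are independent. The same holds under $P$ for $(B,W)$. Since $Y$ is the same functional of both pairs, $\iota^h$ maps $P'$ to $Q^0$. It maps $P$ to $Q^h$, and so
\[
\Ent(Q^h|Q^0)\le\Ent(P|P')=\tfrac12E\int_\tau^t(|h|^2+|\tilde h|^2)ds .\qedhere
\]
\end{proof}

\begin{example}[Arbitrarily small observation noise]\label{ex:noisy}
Let $Y=B+\eps W$ and $\cG_t=\cF_0\vee\cF^N_t\vee\cF^Y_t$. Taking $\tilde h=-h/\eps$ gives $I\le1+\eps^{-2}$. Thus A1--A3 alone imply $L<\infty$, and Theorem \ref{thm:main} gives the maximum principle with
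\[
\|p(\tau)\|\le C_0\sqrt{1+\eps^{-2}}\int_\tau^\infty w(t)dt .
\]
This holds for every $\cE_t\subset\cG_t$, so the observations may be quantized, sampled at random times or partly lost. The discount need not be exponential.
\end{example}

\begin{example}[Full, delayed and sampled information]\label{ex:delay}
Let $B$ and $N$ generate $\cF_t$, and let the coefficients be deterministic. Take $\cG$ trivial. Lemma \ref{lem:sensor}, with no $W$ and no $Y$, gives $I=1$. Under A1--A3, Theorem \ref{thm:delay} therefore applies to $\cE_t=\cF_t$, to $\cE_t=\cF_{(t-t_0)^+}$ and to $\cE_t=\cF_{\lfloor t\rfloor}$, with $\|p(\tau)\|\le C_0\int_\tau^\infty w(t)dt$.
\end{example}

\begin{example}[Consumption with an unknown discount rate]
Let $\cE_t\subset\cG_t$ be as in Example \ref{ex:noisy}, and let $\rho\ge\rho_0>0$ be $\cF_0$-measurable. The logarithm $X$ of wealth and the payoff are given by
\begin{gather*}
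dX=(\mu(X)-u)dt+\sigma\,dB+\int\theta(z)\tilde N(dz,dt),\\
f(t,x,u)=e^{-\rho t}(\ln u+x).
\end{gather*}
Here $u\in U=[u_0,u_1]\subset(0,\infty)$ is the relative consumption rate, $\sigma\neq0$ and $\theta\in L^2(\nu)$. The function $\mu$ is $C^1$ and bounded, with bounded derivative. Returns may increase steeply with wealth, since no relation between $\mu'$ and $\rho_0$ is needed. Theorem \ref{thm:main} and Corollary \ref{cor:tv} apply. By \eqref{eq:C}, an optimal $\hat u(t)$ maximizes
\[
v\longmapsto E[e^{-\rho t}\mid\cE_t]\ln v-E[p(t)\mid\cE_t]\,v,\qquad v\in U .
\]
If $\mu$ is constant, then $p_T(t)=(e^{-\rho t}-e^{-\rho T})/\rho$, and so $p(t)=e^{-\rho t}/\rho$. If in addition $\rho$ takes its values in $U$, we get
\[
\hat u(t)=\frac{E[e^{-\rho t}\mid\cE_t]}{E[\rho^{-1}e^{-\rho t}\mid\cE_t]} .
\]
This weighted harmonic mean differs in general from the expression $E[\rho\mid\cE_t]$ stated in \cite[Example 5.3]{HOP}.
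\end{example}

\section{The critical discount rate}

In this section we show that the restriction coming from the information cannot be removed, and we determine it exactly in two settings.

\begin{definition}
Let $\rho>0$. A \emph{$\rho$-discounted problem} is one in which $U$ is convex, A1, A2 and P1 hold, and $|f|+|\nabla_xf|\le Ce^{-\rho t}$ on $\R^n\times U$ for some $C$. The filtration $\cG$ is \emph{$\rho$-regular} if every optimal control of every $\rho$-discounted problem satisfies \eqref{eq:C} with some adjoint process.
\end{definition}

No condition at infinity is imposed in this definition. The multiplier of $f$ in $H$ is $1$, as in \cite{HOP}; abnormal multipliers are not considered. Regularity fails when the controller can track a sufficiently unstable process.

\begin{lemma}[Tracking destroys the maximum principle]\label{lem:fail}
Let $\kappa>0$. Let $g$ be a bounded deterministic row vector with $\inf_\tau\int_\tau^{\tau+1}|g|^2dt>0$, and let
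\[
dZ=\kappa Z\,dt+g(t)\,dB,\qquad Z(0)=0 .
\]
Suppose that there is a $\cG_t$-predictable process $\bar Z$ such that $Z(t)-\bar Z(t)$ is independent of $\cG_t$ and centered Gaussian with variance $\Sigma(t)$.
\begin{enumerate}
\item[(a)] If $\Sigma(t)\le C(1+t)^2$, then $\cG$ is not $\rho$-regular for any $\rho\le\kappa$.
\item[(b)] Suppose that $\Sigma$ is bounded, $\rho<\kappa$, $\nu\ne0$, and $N$ is independent of $\cF^B_\infty\vee\cG_\infty$. Then regularity fails for a problem with deterministic coefficients.
\end{enumerate}
\end{lemma}

\begin{proof}
In both parts $n=1$, $x_0=0$ and $\cE=\cG$.

(a) Put $\zeta=Z(t)-\bar Z(t)$. We have $E\tanh\zeta=0$, and $E\tanh'(\zeta+y)\ge\tanh'(2)P(|\zeta|\le1)$ for $0\le y\le1$. Hence there is $c>0$ such that
\begin{equation}\label{eq:tanh}
E\tanh(\zeta+y)\ge c\,\frac{\min(y,1)}{1+t}\qquad\text{for all }t,y\ge0 .
\end{equation}
Define
\[
\Lambda(y)=\int_1^\infty e^{-\rho t}\,\frac{\min(e^{\kappa t}y,1)}{1+t}\,dt .
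\]
This function is bounded, increasing and concave, with $\Lambda(0)=0$. Since $\rho\le\kappa$, monotone convergence gives $\Lambda(y)/y\to\infty$ as $y\downarrow0$. Take $U=[0,1]$ and
\begin{gather*}
dX=\big(\kappa X+te^{\kappa t}u\,\one_{\{t\le1\}}\big)dt+g(t)\,dB,\\
f=\tfrac c3\Lambda(t)\,u\,\one_{\{t\le1\}}-e^{-\rho t}\tanh(x-\bar Z(t))\,\one_{\{t>1\}} .
\end{gather*}
This is a $\rho$-discounted problem. For $t\ge1$ we have $X(t)=Z(t)+e^{\kappa t}y$, where $y=\int_0^1su(s)ds\in[0,1]$ is $\cG_1$-measurable. Splitting the integral at $s=y$ and using concavity, we get for $y>0$
\[
\int_0^1\Lambda(s)u(s)ds\le y\Lambda(y)+\frac{\Lambda(y)}y\int_y^1su(s)ds\le2\Lambda(y).
\]
The left side vanishes if $y=0$. By \eqref{eq:tanh},
\[
J(u)\le\big(\tfrac{2c}3-c\big)E\Lambda(y)\le0=J(0).
\]
So $\hat u=0$ is optimal. If \eqref{eq:C} held with $v=1$, then
\[
E\,p(t)\le-\frac c3\,e^{-\kappa t}\,\frac{\Lambda(t)}t\qquad\text{for a.e.\ }t\in(0,1).
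\]
This is impossible, because $E|p(t)|$ is bounded on $[0,1]$.

(b) Choose a set $O$ with $0<\nu_0=\nu(O)<\infty$, and an integer $j$ with $j\rho/\kappa\le j-1$. The control is $u=(\alpha,\beta)$, with $\alpha\in[0,1]$ and $\beta$ in the closed unit disc of $\mathbb C=\R^2$. Take
\begin{gather*}
dX=\kappa X\,dt+g(t)\,dB+t^je^{\kappa t}\alpha\,\one_{\{t\le1\}}\,\tilde N(O,dt),\\
f=\eps\,t^{j-1}\alpha\,\one_{\{t\le1\}}+e^{-\rho t}\re(\beta e^{ix})\,\one_{\{t>1\}},
\end{gather*}
with $\eps>0$ to be chosen. For $t>1$,
\[
X(t)=Z(t)+e^{\kappa t}\int_0^1s^j\alpha(s)\tilde N(O,ds).
\]
Given $\cF^B_\infty\vee\cG_\infty$, the last term is a compensated Poisson integral with a deterministic integrand. Its conditional characteristic function at the point $1$ is a $\cG_1$-measurable variable $\chi(t)$, and
\[
|\chi(t)|=\exp\Big(-\nu_0\int_0^1\big[1-\cos(e^{\kappa t}s^j\alpha(s))\big]ds\Big).
\]
Conditioning next on $\cG_t$, we obtain
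\[
E\re\big(\beta(t)e^{iX(t)}\big)=e^{-\Sigma(t)/2}E\re\big(\beta(t)\chi(t)e^{i\bar Z(t)}\big)\le e^{-\Sigma(t)/2}E|\chi(t)| .
\]
For $\hat u=(0,e^{-i\bar Z})$ the left side equals $e^{-\Sigma(t)/2}$. Now $\Sigma$ is bounded, and $1-e^{-x}\ge e^{-2\nu_0}x$ on $[0,2\nu_0]$. So there is $c_1>0$, independent of $\eps$ and $u$, with
\begin{align*}
J(u)-J(\hat u)\le{}&\eps E\int_0^1s^{j-1}\alpha(s)ds\\
&-c_1E\int_0^1\!\int_1^\infty e^{-\rho t}\big[1-\cos(e^{\kappa t}s^j\alpha(s))\big]dt\,ds .
\end{align*}
For $0<y\le1$, the substitution $x=e^{\kappa t}y$ gives
\[
\int_1^\infty e^{-\rho t}[1-\cos(e^{\kappa t}y)]dt=\frac{y^{\rho/\kappa}}\kappa\int_{e^\kappa y}^\infty\frac{1-\cos x}{x^{1+\rho/\kappa}}\,dx\ge c_2\,y^{\rho/\kappa}
\]
with $c_2>0$. Also $(s^j\alpha)^{\rho/\kappa}\ge s^{j-1}\alpha$. Hence $\hat u$ is optimal for $\eps=c_1c_2$. If \eqref{eq:C} held with $v=(1,0)$, then
\[
E\int_Or(t,z)\nu(dz)\le-\frac{\eps e^{-\kappa t}}t\qquad\text{for a.e.\ }t\in(0,1).
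\]
This contradicts the square integrability of $r$.
\end{proof}

\begin{corollary}[Exact observation of the Brownian motion]\label{cor:B}
Let $\nu\ne0$ and $\cE_t=\cF^B_t$. For every $\rho>0$ there is a $\rho$-discounted problem with deterministic coefficients, and an optimal control for it, such that no adjoint process satisfies \eqref{eq:C}.
\end{corollary}

\begin{proof}
Apply Lemma \ref{lem:fail}(b) with $\cG=\cF^B$, $\kappa=2\rho$, $g=(1,0,\dots,0)$ and $\bar Z=Z$.
\end{proof}

By Examples \ref{ex:noisy} and \ref{ex:delay}, for the same coefficients the maximum principle is necessary under no information, under observation of $B+\eps W$, and under full information. Its validity is therefore not monotone in the information.

\medskip
We turn to linear sensors. Let $(B,W_1,W_2)$ be an $\cF_t$-Brownian motion, and let $\cG_t=\cF^Y_t$, where
\begin{equation}\label{eq:KB}
\begin{aligned}
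dS&=AS\,dt+A_1\,dB+A_2\,dW_1,&S(0)&=0\in\R^m,\\
dY&=DS\,dt+D_1\,dB+dW_2,&Y(0)&=0 ,
\end{aligned}
\end{equation}
with constant matrices. Thus $W_1$ is the internal noise of the sensor, and $W_2$ is the measurement noise.

\begin{theorem}[Exact Criterion for Kalman--Bucy Sensors]\label{thm:KB}
Suppose that $(A,[A_1\ A_2])$ is controllable and $(A,D)$ is detectable, and let $\rho>0$. Then $\cG$ is $\rho$-regular if and only if
\begin{equation}\label{eq:rank}
\operatorname{rank}\,[\,A-\mu\,\mathrm{Id}\ \ \ A_2\,]=m\qquad\text{for all }\mu\in\mathbb C\text{ with }\re\mu\ge\rho .
\end{equation}
Under \eqref{eq:rank}, Theorem \ref{thm:main} applies to every $\rho$-discounted problem, and $\|p(\tau)\|=O(e^{-\rho\tau})$. If the rank drops at some $\mu$ with $\re\mu>\rho$, and $\nu\ne0$, then regularity fails for a problem with deterministic coefficients.
\end{theorem}

\begin{proof}
By the Hautus test, \eqref{eq:rank} says that $(A-\rho\,\mathrm{Id},A_2)$ is stabilizable. Assume this. Choose a matrix $\Phi$ and $\kappa\in(0,\rho)$ such that all eigenvalues of $A+A_2\Phi$ have real part less than $\kappa$. Given $h$, let $\psi$ vanish on $[0,\tau]$ and solve
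\[
\psi'=(A+A_2\Phi)\psi+A_1h .
\]
Then $|\psi(s)|^2\le Ce^{2\kappa(s-\tau)}\int|h|^2$. Add the drift $h$ to $B$, and the drift $\tilde h=(\Phi\psi,\,-D\psi-D_1h)$ to $(W_1,W_2)$. Path by path, this replaces $S$ by $S+\psi$ and leaves $Y$ unchanged. Lemma \ref{lem:sensor} gives $I(\tau,t)\le Ce^{2\kappa(t-\tau)}$. Hence $L(\tau)=O(e^{-\rho\tau})$, and Theorem \ref{thm:main} applies.

Conversely, suppose that the rank drops at $\mu=\kappa+i\vartheta$, where $\kappa\ge\rho$. Then there is a row vector $\ell\ne0$, real if $\vartheta=0$, with $\ell A=\mu\ell$ and $\ell A_2=0$. By controllability, $\ell A_1\ne0$. Put
\[
Z(t)=\re\big(e^{-i\vartheta t}\ell S(t)\big),\qquad g(t)=\re\big(e^{-i\vartheta t}\ell A_1\big).
\]
Then $dZ=\kappa Z\,dt+g\,dB$. The function $g$ is analytic, periodic and not identically zero, so $\inf_\tau\int_\tau^{\tau+1}|g|^2dt>0$.

Let $\bar Z(t)=E[Z(t)\mid\cG_t]$ be the Kalman--Bucy estimate \cite{LS}. It has a continuous version, and its error is centered Gaussian and independent of $\cG_t$. By detectability there is a matrix $\Psi$ such that $A-\Psi D$ is stable. The observer $d\tilde S=A\tilde S\,dt+\Psi(dY-D\tilde S\,dt)$ then has bounded mean square error, and so $\Sigma$ is bounded. Finally, $N$ is independent of $(B,W_1,W_2)$. Both negative statements now follow from Lemma \ref{lem:fail}.
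\end{proof}

Our last result needs no state space model of the sensor. A \emph{Gaussian observation} is a right-continuous process $Y$ such that $(B,Y)$ is jointly Gaussian and independent of $N$, $\cG_t=\cF^Y_t$, and $\cF_t$ is the usual augmentation of $\cF^{B,N,Y}_t$. Let $\MI(t)$ be the mutual information, in nats, between $B|_{[0,t]}$ and $Y|_{[0,t]}$. We say that $Y$ has \emph{rate at most $R$} if $\sup_t(\MI(t)-Rt)<\infty$.

\begin{theorem}[Data-Rate Theorem]\label{thm:rate}
Let $R,\rho>0$.
\begin{enumerate}
\item[(i)] Every Gaussian observation satisfies $I(\tau,t)\le e^{2\MI(t)}$. If it has rate at most $R$ and $\rho>R$, then it is $\rho$-regular. More precisely, Theorem \ref{thm:main} applies to every $\rho$-discounted problem, and $\|p(\tau)\|=O(e^{-(\rho-R)\tau})$.
\item[(ii)] There is a Gaussian observation of rate at most $R$ which is not $\rho$-regular for any $\rho\le R$.
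\item[(iii)] If $\rho<R$ and $\nu\ne0$, there is a Gaussian observation of rate at most $R$ for which regularity fails in a problem with deterministic coefficients.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Only the first assertion needs proof. We may assume that $\tau<t$ and $\MI(t)<\infty$. The law of $(B,Y,N)$ on $[0,t]$ is then absolutely continuous with respect to the product of its three marginals. Under the product law, the completed Brownian filtration enlarged by $(Y,N)$ is right-continuous. It follows that, up to null sets,
\begin{equation}\label{eq:germ}
\cF_s\subset\cF^B_s\vee\cG_t\vee\cF^N_t\qquad(s<t).
\end{equation}

Let $h$ be a step process as in \eqref{eq:I}. On $[0,t]$ write $h=\sum_{j=1}^l\alpha_je_j$. Here the $e_j$ are orthonormal in $L^2([0,t];\R^d)$, each is a coordinate vector times the normalized indicator of an interval $(s_j,s_j']$ from a partition of $(\tau,t]$, and $\alpha_j$ is bounded and $\cF_{s_j}$-measurable. Put
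\[
\zeta_j=\int_0^te_j\cdot dB,\qquad B^\circ=B-\sum_j\zeta_j\int_0^\cdot e_j\,ds,\qquad
\mathcal R=\cF^{B^\circ}_t\vee\cG_t\vee\cF^N_t .
\]
The vector $\zeta$ is standard Gaussian and independent of $B^\circ$. Given $\mathcal R$ it is Gaussian, with some mean $\bar\zeta$ and a deterministic covariance $\Gamma\le\mathrm{Id}$. The number $-\frac12\log\det\Gamma$ is the conditional mutual information of $\zeta$ and $Y|_{[0,t]}$ given $B^\circ|_{[0,t]}$. By the chain rule it is at most $\MI(t)$. So $\Gamma$ is invertible. The eigenvalues of $\Gamma^{-1}$ are at least $1$, and their product is at most $e^{2\MI(t)}$. Hence
\begin{equation}\label{eq:Gamma}
\Gamma^{-1}\le e^{2\MI(t)}\,\mathrm{Id}.
\end{equation}

By \eqref{eq:germ} we have $\cK_{\tau,t}\subset\mathcal R$. For the same reason, given $\mathcal R$, each $\alpha_j$ is a function of those $\zeta_i$ with $s_i'\le s_j$. Thus $\zeta\mapsto\zeta+\alpha$ is a triangular bijection of $\R^l$ which preserves Lebesgue measure. The path $B^h$ is built from $(B^\circ,\zeta+\alpha)$ exactly as $B$ is built from $(B^\circ,\zeta)$. Let $\gamma$ be the conditional density of $\zeta$ given $\mathcal R$. Relative entropy decreases under measurable maps, so
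\[
\Ent(Q^h|Q^0)\le E\log\frac{\gamma(\zeta)}{\gamma(\zeta+\alpha)}
=E\big[\alpha\cdot\Gamma^{-1}(\zeta-\bar\zeta)\big]+\tfrac12E\big[\alpha\cdot\Gamma^{-1}\alpha\big].
\]
Given $\mathcal R$, the $j$th component of $\Gamma^{-1}(\zeta-\bar\zeta)$ is centered and uncorrelated with $(\zeta_i)_{i\ne j}$. It is therefore conditionally independent of $\alpha_j$, and the first term vanishes. By \eqref{eq:Gamma}, the second term is at most $\frac12e^{2\MI(t)}E\int|h|^2ds$.

(ii) Let $\kappa=R$ and $g=(1,0,\dots,0)$, and let $Z$ be as in Lemma \ref{lem:fail}. With an independent Brownian motion $W$, put
\[
dY=\frac{Z(t)}{1+t}\,dt+dW,\qquad Y(0)=0 .
\]
The error variance of the Kalman--Bucy filter satisfies the Riccati equation \cite{LS}
\[
\Sigma'=2\kappa\Sigma+1-\frac{\Sigma^2}{(1+t)^2},\qquad\Sigma(0)=0 .
\]
By Duncan's formula \cite{Du}, the mutual information is half the integrated mean square filtering error of the drift of $Y$. That is, $\MI(t)=\frac12\int_0^ty(s)ds$, where $y=\Sigma/(1+t)^2$. The function $y$ is positive for $t>0$, and
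\[
y'=2\kappa y+(1+t)^{-2}-y^2-\frac{2y}{1+t}.
\]
From $y'\le2\kappa y+1-y^2$ we get $y\le2\kappa+1$. For $t\ge2/\kappa$ we have $y'\ge y(\kappa-y)$, so $y$ is bounded away from zero on $[1,\infty)$. Thus $\Sigma(t)$ is comparable to $(1+t)^2$ for $t\ge1$. The Riccati equation also gives $y=2\kappa+1/\Sigma-\Sigma'/\Sigma$. Therefore, for $t\ge1$,
\[
\MI(t)=\MI(1)+\kappa(t-1)+\frac12\int_1^t\frac{ds}{\Sigma(s)}-\frac12\log\frac{\Sigma(t)}{\Sigma(1)}\le Rt+C .
\]
So $Y$ has rate at most $R$, and Lemma \ref{lem:fail}(a) applies.

(iii) Take $\kappa\in(\rho,R)$ and $dY=\eps Z\,dt+dW$. Now $\Sigma'=2\kappa\Sigma+1-\eps^2\Sigma^2$, so $\eps^2\Sigma\le\kappa+\sqrt{\kappa^2+\eps^2}$. For small $\eps$, Duncan's formula gives $\MI(t)=\frac12\int_0^t\eps^2\Sigma\,ds\le Rt$. Since $\Sigma$ is bounded, Lemma \ref{lem:fail}(b) applies.
\end{proof}

\begin{remark}
Gaussianity cannot be dropped from (i). Take the observation of (ii) with rate at most $\rho$. Make it available only on an independent event $\Omega_0\in\cG_0$ of small positive probability. This multiplies $\MI(t)$ by $P(\Omega_0)$, so the rate can be made as small as we like. Multiply $f$ by $\one_{\Omega_0}$ in the proof of Lemma \ref{lem:fail}(a). The control $0$ remains optimal, and \eqref{eq:C} would force $E[p(t)\one_{\Omega_0}]$ to be unbounded near $t=0$.
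\end{remark}

\end{document}
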